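\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mem}{mem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\PH}{P_{\mathcal H}}
\newcommand{\PW}{P_{\mathrm{HODLR}}}

\title{Worst-case memory for spectral projectors\\ of banded matrices in block low-rank formats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
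Kressner and \v{S}u\v{s}njara bounded the memory needed to approximate a spectral projector of a symmetric banded $n\times n$ matrix in the HODLR format. For fixed bandwidth, and with the spectral gap and the accuracy equal to fixed negative powers of $n$, their bound is $\cO(n\log^3 n)$. We determine whether a different block partition can improve it. For tridiagonal matrices it can: the standard $\cH$-matrix partition needs $\Theta(n\log^2 n)$ memory in the worst case, while HODLR needs $\Theta(n\log^3 n)$. For pentadiagonal matrices it cannot: there is a matrix for which every partition into blocks stored by dense low-rank factors, with arbitrary row and column index sets, needs $\Omega(n\log^3 n)$ memory. For the HODLR and the standard partition we also find the worst-case memory up to absolute constants, for all bandwidths, all sufficiently small gaps and tolerances, and all $n$ above a constant multiple of the rank bound.
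\end{abstract}

\section{Introduction}

Let $\cA(n,b,g)$ be the set of real symmetric $n\times n$ matrices of bandwidth at most $b$ whose eigenvalues lie in
\[
 [-1,-g]\cup[g,1].
\]
For $A\in\cA(n,b,g)$, we ask how much memory is needed to store the spectral projector $\Pi=\Pi_{<0}(A)$ belonging to the negative eigenvalues, when $\Pi$ is cut into blocks and each block is replaced by a low-rank matrix within a tolerance $\epsilon$. Throughout, we write
\[
 L=\log(1/\epsilon),\qquad \Gamma=\log(1/g),\qquad k=bL\Gamma .
\]

Such projectors occur as density matrices in electronic structure calculations~\cite{BBR} and in spectral divide-and-conquer methods~\cite{SK}. Their entries decay away from the diagonal~\cite{BBR,BR}, but slowly if $g$ is small. Beylkin, Coult, and Mohlenkamp~\cite{BCM} proposed low-rank off-diagonal blocks as an alternative to sparsity. Kressner and \v{S}u\v{s}njara~\cite{KS} proved that these blocks have numerical rank $\cO(k)$, so that the hierarchically off-diagonal low-rank (HODLR) format needs $\cO(nk\log n)$ memory. They also tried $\cH$-matrices with the standard admissibility condition~\cite{Hack}, which compress only blocks well separated from the diagonal, and saw little benefit in their experiments.

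For some other matrices, separation provably helps. Beckermann, Kressner, and Wilber~\cite{BKW} show that it removes a logarithm from the rank bound for transformed Toeplitz matrices. We are not aware of such a result for projectors of general banded matrices. The lower bounds that we know of concern one entry of a function of a tridiagonal matrix~\cite{MS}, or one block of the projector for special models, such as the free-fermion chains in~\cite{FC,PE}. They do not rule out a better partition, or a better ordering of the rows and columns.

In this paper we show that the answer changes between bandwidths one and two. Table~\ref{tab} gives the worst-case memory for the two formats compared in~\cite{KS}. The upper bound in its first column is essentially the one from~\cite{KS}. For tridiagonal matrices, the standard partition removes the factor $\log(n/k)$. This happens even though a single well-separated block can have rank of order $k$: the ranks on the different levels add up to $\cO(k)$ on average.

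\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & HODLR & standard $\cH$-matrix\\
\midrule
$b=1$ & $nk\log(n/k)$ & $nk$\\
$b\ge2$ & $nk\log(n/k)$ & $nk\min\{\log(n/k),\,L,\,\Gamma\}$\\
\bottomrule
\end{tabular}
\caption{Worst-case memory over $\cA(n,b,g)$, up to absolute constant factors, when $n$ is a power of two and $g$, $\epsilon$, $k/n$ are below an absolute constant (Theorems~\ref{thm:upper}, \ref{thm:tri}, and~\ref{thm:lower}).}
\label{tab}
\end{table}

For $b\ge2$ we go beyond these two formats. Theorem~\ref{thm:all} provides a matrix on which no partition improves on the last entry of the table by more than a constant factor. The partition may depend on the matrix, and its index sets need not be intervals. This conclusion requires that $L$ and $\Gamma$ are comparable, that $b$ is at most a small power of $1/g$ and $1/\epsilon$, and that $n\ge k^4$. It concerns blocks that are stored independently of each other, and thus separates all such formats from formats with nested bases.

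Section~\ref{sec:formats} fixes the model and proves the upper bounds for general bandwidth. Section~\ref{sec:tri} treats tridiagonal matrices. The lower bounds in Table~\ref{tab} are proved in Section~\ref{sec:comb}, and the bound for arbitrary partitions in Section~\ref{sec:all}.

\section{Block low-rank formats for spectral projectors}
\label{sec:formats}

We assume from now on that
\begin{equation}\label{eq:standing}
 n\text{ is a power of two},\qquad g\le c_0,\qquad \epsilon\le c_0,\qquad k\le c_0n,
\end{equation}
where $c_0>0$ is a sufficiently small absolute constant. Unless stated otherwise, the constants in $\cO(\cdot)$, $\lesssim$, and $\gtrsim$ are absolute. The norm $\|\cdot\|$ is the Euclidean or spectral norm, $[n]=\{1,\dots,n\}$, and $X(I,J)$ is the submatrix of $X$ with rows $I$ and columns $J$.

\subsection{Partitions and their memory}

Let $\rank_\epsilon X$ be the number of singular values of $X$ that exceed $\epsilon$. This is the least rank of a matrix within distance $\epsilon$ of $X$, and it does not increase on passing to a submatrix. A \emph{partition} $P$ is a decomposition of $[n]\times[n]$ into disjoint blocks $I\times J$, where $I$ and $J$ are arbitrary nonempty sets. We define
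\[
 \mem(X,P)=\sum_{I\times J\in P}(|I|+|J|)\,\rank_\epsilon X(I,J).
\]
This is essentially the cost behind Tyrtyshnikov's mosaic rank~\cite{Tyr}. It counts the entries of the factors obtained by truncating every block at the absolute tolerance $\epsilon$, as in~\cite{KS}. Conversely, suppose that a matrix is within $\epsilon$ of $X$ on every block, and that each of its blocks is stored densely or as a product of two dense factors. Then at least $\frac12\mem(X,P)$ numbers are stored, because $|I||J|\ge\frac12(|I|+|J|)\min\{|I|,|J|\}$.

For $K\subset[n]$, the partition $P$ induces a partition $P|_K$ of $K\times K$. For disjoint sets $K_1,K_2,\dots$, the definition gives
\begin{equation}\label{eq:super}
 \mem(X,P)\ge\sum_j\mem\big(X(K_j,K_j),P|_{K_j}\big).
\end{equation}

\subsection{The two hierarchical partitions}

Both partitions arise by recursively splitting $[n]\times[n]$ into four equal squares. For $\PW$, only diagonal squares are split. For $\PH$, a square $I\times J$ is split if $I$ and $J$ are equal or adjacent, which is the admissibility condition used in~\cite{KS}. We stop at $2\times2$ blocks. Stopping at dense blocks of size $n_{\min}\lesssim k$ would not change the results. The blocks of size $\ell\times\ell$ form \emph{level} $\ell$, and there are $\cO(n/\ell)$ of them.

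A block of $\PH$ above the diagonal on a level $\ell\ge4$ has the form $I\times J$ with integer intervals
\begin{equation}\label{eq:leaf}
 I=(a-\ell,a],\qquad S=(a,a+\ell],\qquad J\subset(a+\ell,a+3\ell].
\end{equation}
We call $S$ its \emph{separator}, and the $\ell/2$ integers in $(a+\ell/4,a+3\ell/4]$ its \emph{centres}. Each $c\in[n]$ is a centre of at most two such blocks per level. Suppose that $\rho(\ell,c)\ge0$ bounds $\rank_\epsilon\Pi(I,J)$ for all blocks on level $\ell$ with centre $c$. Averaging over the centres and using symmetry, we find that
\begin{equation}\label{eq:average}
 \text{level $\ell$ contributes at most }\ 16\sum_{c=1}^n\rho(\ell,c)\ \text{ to }\mem(\Pi,\PH).
\end{equation}

\subsection{Upper bounds for general bandwidth}

Recall that $\Pi=\frac12(\Id-\sign A)$ and $\sign x=\frac1\pi\int_{\mathbb R}(x-\ii t)^{-1}dt$, with symmetric limits at infinity. Hence
\begin{equation}\label{eq:integral}
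 \Pi(I,J)=-\frac1{2\pi}\int_{\mathbb R}(A-\ii t)^{-1}(I,J)\,dt\qquad\text{if }I\cap J=\emptyset .
\end{equation}
We start from two known consequences of rational and polynomial approximation; see~\cite{KS} and~\cite{BBR}.

\begin{lemma}\label{lem:known}
Let $A\in\cA(n,b,g)$.
\begin{enumerate}
\item[(a)] There are $r\lesssim k$ and a symmetric matrix $R$ such that $\|R-\Pi\|\le\epsilon/2$ and every corner block $R_c=R(1{:}c,\,c{+}1{:}n)$ has rank at most $r$.
\item[(b)] There is a matrix of bandwidth $\cO(kg^{-2})$ within distance $\epsilon$ of $\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Zolotarev's function of type $(2d-1,2d)$ approximates the sign function on $[-1,-g]\cup[g,1]$ with error at most $4\exp(-\pi^2d/\log(4/g))$; see~\cite[Section~3]{BT}. Applied to $A$, it is a linear combination of $2d$ resolvents, whose corner blocks have rank at most $b$. A suitable $d\lesssim L\Gamma$ gives (a). For (b), keep $d=\lceil g^{-2}(L+2\Gamma)\rceil$ terms of $\sign x=x\sum_{j\ge0}\binom{2j}{j}4^{-j}(1-x^2)^j$. The error is at most $g^{-2}e^{-dg^2}\le\epsilon$.
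\end{proof}

\begin{theorem}\label{thm:upper}
Under~\eqref{eq:standing}, every $A\in\cA(n,b,g)$ satisfies
\[
 \mem(\Pi,\PW)\lesssim nk\log(n/k),\qquad
 \mem(\Pi,\PH)\lesssim nk\min\{\log(n/k),L,\Gamma\}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:known}(a), level $\ell$ of either partition contributes $\cO(n\min\{\ell,k\})$. The levels $\ell\le k$ therefore contribute $\cO(nk)$, and all levels together $\cO(nk\log(n/k))$. By Lemma~\ref{lem:known}(b), only $\cO(\Gamma)$ levels $\ell>k$ of $\PH$ contribute at all. It remains to prove $\mem(\Pi,\PH)\lesssim nkL$.

For $\ell\ge4$, put
\[
 I_\ell(c)=\{i\in[n]:\ell/4\le c-i<4\ell\},\qquad J_\ell(c)=\{j\in[n]:\ell/4\le j-c<4\ell\}.
\]
We may take $\rho(\ell,c)=\rank_{\epsilon/2}R(I_\ell(c),J_\ell(c))$ in~\eqref{eq:average}. Let $s=\lceil2\log_2(1/\epsilon)\rceil$, and let $\mathcal L$ consist of the levels with $\log_2\ell$ in one residue class modulo $s$. For fixed $c$, the sets $I_\ell(c)$ and $J_\ell(c)$, $\ell\in\mathcal L$, are pairwise disjoint. They define a block submatrix of $R_c$, which we split into its block diagonal part $D_c$ and the rest $F_c$. Since $\rank(D_c+F_c)\le r$,
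\[
 \sum_{\ell\in\mathcal L}\rho(\ell,c)=\rank_{\epsilon/2}D_c\le r+\rank_{\epsilon/2}F_c\le r+4\epsilon^{-2}\|F_c\|_F^2 .
\]
If the entry $R_{ij}$ belongs to $F_c$, then one of the positive integers $c-i$ and $j-c$ is at most $16\cdot2^{-s}(j-i)$. This happens for at most $32\epsilon^2(j-i)$ values of $c$. Using $\|R\|\le2$, we obtain
\[
 \sum_c\|F_c\|_F^2\le32\epsilon^2\sum_{i<j}(j-i)R_{ij}^2=32\epsilon^2\sum_c\|R_c\|_F^2\le128\,\epsilon^2rn .
\]
Thus each of the $s\lesssim L$ residue classes contributes $\cO(nk)$.
\end{proof}

\section{An improved bound for tridiagonal matrices}
\label{sec:tri}

In this section, $A\in\cA(n,1,g)$ and $q=\lceil\log_2(1/\epsilon)\rceil\ge4$. For an interval $K$ with $|K|\ge q$, we write $A_K=A(K,K)$ and let $\tau(K)$ be the $q$th smallest singular value of the $n\times|K|$ matrix $A([n],K)$. By the min-max principle,
\begin{equation}\label{eq:tau}
 g\le\tau(K')\le\tau(K)\le1\qquad\text{for }K\subset K',
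\end{equation}
and $A_K$ has at least $q$ eigenvalues of modulus at most $\tau(K)$.

Consider a block~\eqref{eq:leaf} with $\ell\ge q$. We show that in~\eqref{eq:integral} the range of $|t|$ above $\tau(S)$ is negligible, while the range below $\tau(I)$ has low rank. The first statement is where we need $b=1$. It rests on the determinant identity behind the Thouless formula~\cite{Thou}.

\begin{lemma}\label{lem:high}
If $|t|\ge8\tau(S)$, then $\|(A-\ii t)^{-1}(I,J)\|\le|t|^{-1}(\tau(S)/|t|)^{q/2}$.
\end{lemma}

\begin{proof}
By conjugation, we may assume $t>0$. Put $\tau=\tau(S)$, $y=t/\tau\ge8$, and $\vartheta=y^{-q/2}$. Let $s_1<s_2$ be the endpoints of $S$, and set
\[
 u_j=(A_S-\ii t)^{-1}e_{s_j},\qquad \chi(t)=e_{s_1}^T(A_S-\ii t)^{-1}e_{s_2}.
\]
By Cramer's rule, $\chi(t)$ is a constant divided by $\det(A_S-\ii t)$. Each eigenvalue $x$ of $A_S$ satisfies $1\le|x-\ii t|/|x-\ii\tau|\le y$, and for $q$ of them this ratio is at least $y/\sqrt2\ge y^{5/6}$. Hence $|\chi(\tau)|\ge y^{5q/6}|\chi(t)|$. On the other hand, the resolvent identity gives
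\[
 |\chi(\tau)-\chi(t)|\le t\,\|u_1\|\,\|(A_S-\ii\tau)^{-1}e_{s_2}\|\le y\,t\,\|u_1\|\|u_2\|.
\]
Since $y/(y^{5q/6}-1)\le2y^{1-5q/6}\le\vartheta$, we conclude that
\begin{equation}\label{eq:chi}
 |\chi(t)|\le\vartheta\,t\,\|u_1\|\|u_2\|.
\end{equation}

Let $w$ be a unit vector supported in $J$, and let $\psi=(A-\ii t)^{-1}w$, so that $\|\psi\|\le1/t$. The rows $S$ of $(A-\ii t)\psi=w$ give
\[
 \psi(S)=-f_1u_1-f_2u_2,\qquad f_1=A_{s_1,s_1-1}\psi_{s_1-1},\quad f_2=A_{s_2,s_2+1}\psi_{s_2+1}.
\]
Let $\psi_-=\psi(1{:}s_1{-}1)$. Multiplying the first $s_1-1$ rows by $\psi_-^*$ and taking imaginary parts yields
\[
 t\|\psi_-\|^2=\Imag(\bar f_1\psi_{s_1})=-t|f_1|^2\|u_1\|^2-\Imag\big(\bar f_1f_2\chi(t)\big).
\]
With $p_j=|f_j|\|u_j\|$, the bound~\eqref{eq:chi} turns this into $\|\psi_-\|^2\le p_1(\vartheta p_2-p_1)$. Therefore $p_1\le\vartheta p_2$ and $\|\psi_-\|\le\vartheta p_2/2$. Finally, $p_2/2\le p_2-p_1\le\|\psi(S)\|\le1/t$, so $\|\psi(I)\|\le\vartheta/t$.
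\end{proof}

\begin{lemma}\label{lem:low}
There is a subspace $\mathcal U\subset\mathbb C^I$ of dimension at most $3q+1$ such that, for all real $t\ne0$ and all unit vectors $w\in\mathbb C^J$, the distance of $(A-\ii t)^{-1}(I,J)w$ from $\mathcal U$ is at most $|t|^{-1}(|t|/\tau(I))^q$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the invariant subspace of $A_I$ for the eigenvalues of modulus less than $\tau(I)$. If $v\in\mathcal V\setminus\{0\}$ vanishes at both endpoints of $I$, then $\|A([n],I)v\|<\tau(I)\|v\|$. Thus $\dim\mathcal V\le q+1$. Let $Z$ be the inverse of $A_I$ on $\mathcal V^\perp$, extended by zero on $\mathcal V$. Then $\|Z\|\le1/\tau(I)$.

The vector $\psi=(A-\ii t)^{-1}(I,J)w$ has norm at most $1/|t|$, and $f=(A_I-\ii t)\psi$ lies in the span $\mathcal E$ of the first and last unit vectors. The component $u$ of $\psi$ in $\mathcal V^\perp$ satisfies
\[
 u=Zf+\ii tZu=\sum_{j=1}^{q}(\ii t)^{j-1}Z^jf+(\ii tZ)^qu .
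\]
Take $\mathcal U=\mathcal V+Z\mathcal E+\dots+Z^q\mathcal E$.
\end{proof}

\begin{lemma}\label{lem:block}
With $\log^+=\max\{\log,0\}$, we have $\rank_\epsilon\Pi(I,J)\lesssim L\big(1+\log^+(\tau(S)/\tau(I))\big)$.
\end{lemma}

\begin{proof}
Let $t_0=\tau(I)/2$, and let $p\ge0$ be the least integer with $t_1=2^pt_0\ge8\tau(S)$. By Lemma~\ref{lem:high}, the part $|t|\ge t_1$ of~\eqref{eq:integral} has norm at most $\frac{2}{\pi q}8^{-q/2}\le\epsilon/3$. By Lemma~\ref{lem:low}, the part $|t|\le t_0$ is within $\frac1{\pi q}2^{-q}\le\epsilon/3$ of a matrix of rank at most $3q+1$.

The remaining range consists of $p$ pairs of intervals $\pm[a,2a]$. For real $x\ne0$, apply the $q$-point Gauss rule on $[a,2a]$ to
\[
 \varphi(t)=\frac1{x-\ii t}+\frac1{x+\ii t}=\frac{2x}{x^2+t^2}.
\]
On the disc $|t-3a/2|\le a$, the real part of $t^2$ is positive and $|t|\ge a/2$. So $|\varphi|\le2|x|/\max\{x^2,a^2/4\}$ there. Comparison with the Taylor polynomial of degree $2q-1$ bounds the quadrature error by $\cO(4^{-q}\min\{a/|x|,|x|/a\})$. Summed over $a=2^jt_0$, this is $\cO(4^{-q})$, and hence below $\epsilon/3$, uniformly in $x$. The middle part of~\eqref{eq:integral} is therefore within $\epsilon/3$ of a combination of $2pq$ resolvent blocks, each of rank at most one. Altogether, $\rank_\epsilon\Pi(I,J)\le2pq+3q+1$.
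\end{proof}

The logarithm in Lemma~\ref{lem:block} telescopes over the levels.

\begin{theorem}\label{thm:tri}
Under~\eqref{eq:standing}, every $A\in\cA(n,1,g)$ satisfies $\mem(\Pi,\PH)\lesssim nL\Gamma$.
\end{theorem}

\begin{proof}
As in the proof of Theorem~\ref{thm:upper}, it suffices to consider $\cO(\Gamma)$ consecutive levels $\ell>k$. Note that $k=L\Gamma\ge4q$. Put $\tau_\ell(c)=\tau(\{i\in[n]:|i-c|\le\ell\})$. If $c$ is a centre of the block~\eqref{eq:leaf}, then~\eqref{eq:tau} gives $\tau(S)\le\tau_{\ell/4}(c)$ and $\tau(I)\ge\tau_{2\ell}(c)$. By Lemma~\ref{lem:block}, we can use~\eqref{eq:average} with $\rho(\ell,c)$ equal to a constant multiple of
\[
 L\big(1+\log\tau_{\ell/4}(c)-\log\tau_{2\ell}(c)\big).
\]
The numbers $\log\tau_\ell(c)$ are nonincreasing in $\ell$ and lie in $[-\Gamma,0]$. For each $c$, the differences thus sum to at most $3\Gamma$, and $\sum_\ell\rho(\ell,c)\lesssim L\Gamma$.
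\end{proof}

\section{Lower bounds for the two hierarchical partitions}
\label{sec:comb}

Our examples have the graph of a comb: a long path, the \emph{spine}, with shorter paths attached to it. Each of these \emph{teeth} has geometrically graded eigenvalues, an idea taken from Wilson's logarithmic discretization~\cite{Wil}. The spine couples the teeth weakly, so that many of them interact at once. We will use the following estimate for $x_j=x_0e^{-jh}$ with $x_0,h>0$:
\begin{equation}\label{eq:product}
 \prod_{l\ne j}\frac{|x_l-x_j|}{x_l+x_j}\ge\prod_{l\ge1}\tanh^2\frac{lh}2\ge\exp\Big(-\frac2h\int_0^\infty\log\coth\frac u2\,du\Big)=e^{-\pi^2/(2h)}.
\end{equation}

\subsection{Construction of comb matrices}

Let $\delta=g^{1/8}$ and $h=40/L$, and let $m$ be the largest power of two not exceeding $L\Gamma/320$. The numbers $x_j=\delta e^{-jh}$, $j\in[m]$, lie in $[\delta^2,\delta]$. Choose an integer $M$ with
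\[
 2\le M\le\min\{g^{-1/32},\epsilon^{-1/4}\},\qquad\text{and put}\quad N=2mM,\quad\eta=h/M .
\]
Let $T$ be the $2m\times2m$ Jacobi matrix whose spectral measure at $e_1$ has masses proportional to $x_j$ at the points $\pm x_j$. This measure is even, so $T$ has zero diagonal. The vector $v=(2\eta\sum_jx_j)^{1/2}e_1$ has norm at most one. Its components along suitably signed unit eigenvectors for $\pm x_j$ are $\sqrt{\eta x_j}$.

Let $W$ be the symmetric tridiagonal $N\times N$ matrix with zero diagonal and superdiagonal $(w_1,\dots,w_{N-1})=(1,1-\delta,1,\dots,1-\delta,1)$. It is within $1-\delta$ of an orthogonal matrix, so $\|W^{-1}\|\le1/\delta$. For distinct $p_1,\dots,p_M\in[N]$, define
\[
 B=\begin{bmatrix}W&V^T\\V&\Id_M\otimes T\end{bmatrix},\qquad V=\sum_{a=1}^M(e_a\otimes v)\,e_{p_a}^T .
\]
Tooth $a$ is the $a$th copy of $T$, attached to vertex $p_a$ of the spine.

\begin{lemma}\label{lem:comb}
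The eigenvalues of $B/3$ lie in $[-1,-g]\cup[g,1]$. If $p_a<p_{a'}$, with $p_a$ odd and $p_{a'}$ even, then the block of $\Pi_{<0}(B)$ between the teeth $a$ and $a'$ has $\epsilon$-rank at least $m/2$.
\end{lemma}

\begin{proof}
We have $\|B\|\le3$. Since $v^TT^{-1}v=0$, the Schur complement of the teeth in $B$ is $W$. Block inversion gives $\|B^{-1}\|\le\delta^{-2}+\delta^{-1}(1+\delta^{-4})\le1/(3g)$. This proves the first claim.

For real $t$, let $u=(T-\ii t)^{-1}v$. Then $v^Tu=\ii\mu$, where
\[
 \mu=\eta\sum_j\frac{2x_jt}{x_j^2+t^2},\qquad|\mu|=\eta\sum_j\operatorname{sech}\log\frac{x_j}{|t|}\le\eta\Big(1+\frac\pi h\Big)\le\frac5M .
\]
The spine block of $(B-\ii t)^{-1}$ is $G=(W-\ii\diag(d_j))^{-1}$, with $d_j=t+\mu$ at the attachment points and $d_j=t$ elsewhere. All $d_j$ have the sign of $t$. Writing $p=p_a$ and $p'=p_{a'}$, the block between the two teeth is $G_{pp'}uu^T$.

The principal minor of $G^{-1}$ on an interval $K$ equals $(-\ii)^{|K|}\Delta_K$, where $\Delta$ obeys the three-term recurrence $\Delta_{[i,j]}=d_j\Delta_{[i,j-1]}+w_{j-1}^2\Delta_{[i,j-2]}$. Suppose that $K$ has even length and starts at an odd index. Then $\Delta_K$ is an even polynomial in the $d_j$ with nonnegative coefficients and constant term $1$. Together with the recurrence, this gives $1\le\Delta_K\le\prod_{j\in K}(1+|d_j|)$. By Cramer's rule, $G_{pp'}=\pm\gamma(t)$ with a sign independent of $t$, where
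\begin{align*}
 \gamma(t)=w_p\cdots w_{p'-1}\frac{\Delta_{[1,p-1]}\Delta_{[p'+1,N]}}{\Delta_{[1,N]}}
 &\ge e^{-5}\Big(\frac{1-\delta}{1+|t|}\Big)^N\ge e^{-5-3N\delta}\,\big|1+\ii t/\sqrt\delta\big|^{-2N}.
\end{align*}
The last step uses $1+|t|\le(1+\delta)(1+t^2/\delta)$.

The matrix $Z=\diag(1,-1,1,\dots)$ satisfies $ZTZ=-T$ and $Zv=v$, so $Zu=-\bar u$. By~\eqref{eq:integral}, the block of the projector in question is therefore $\pm QZ$, with the positive semidefinite matrix
\[
 Q=\frac1{2\pi}\int_{\mathbb R}\gamma(t)\,uu^*\,dt .
\]
Let $Q_+$ be the compression of $Q$ to the eigenvectors of $T$ for $x_1,\dots,x_m$. For $y\in\mathbb R^m$, set
\[
 f(s)=\sum_j\frac{y_j\sqrt{\eta x_j}}{x_j-s},\qquad F(s)=f(s)\,\big(1+s/\sqrt\delta\big)^{-N}\prod_l\frac{x_l-s}{x_l+s}.
\]
The function $F$ has no poles in the closed right half-plane and vanishes at infinity. Cauchy's formula and the Cauchy--Schwarz inequality give $\frac1{2\pi}\int|F(\ii t)|^2dt\ge2x_j|F(x_j)|^2$. With~\eqref{eq:product}, we get for every $j$
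\[
 y^TQ_+y=\frac1{2\pi}\int_{\mathbb R}\gamma(t)|f(\ii t)|^2dt\ge e^{-5-3N\delta}\,2x_j|F(x_j)|^2\ge\lambda y_j^2,\qquad
 \lambda=\frac\eta2\,e^{-5-\pi^2/h-5N\sqrt\delta}.
\]
Hence $Q_+$ is positive definite and $\trace Q_+^{-1}\le m/\lambda$. At least $m/2$ of its eigenvalues are thus at least $\lambda/2$. Our parameters satisfy $\pi^2/h\le L/4$, $5N\sqrt\delta\le L\Gamma g^{1/32}/32\le L/4$, and $\eta\ge40\epsilon^{1/4}/L$. Therefore $\lambda/2\ge10e^{-5}\epsilon^{3/4}/L>\epsilon$.
\end{proof}

\subsection{Memory requirements}

A comb with two teeth can be a path. A comb with many teeth needs bandwidth two, and this accounts for the two rows of Table~\ref{tab}.

\begin{theorem}\label{thm:lower}
Under~\eqref{eq:standing}, each of the following bounds holds for some $A\in\cA(n,b,g)$:
\begin{enumerate}
\item[(a)] $\mem(\Pi,\PW)\gtrsim nk\log(n/k)$;
\item[(b)] $\mem(\Pi,\PH)\gtrsim nk$;
\item[(c)] $\mem(\Pi,\PH)\gtrsim nk\min\{\log(n/k),L,\Gamma\}$, provided that $b\ge2$.
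\end{enumerate}
\end{theorem}

\begin{proof}
Take $M=2$, $p_1=1$, and $p_2=N$. The comb is a path with $8m$ vertices. Ordered along this path, $B$ is tridiagonal and the teeth are the first and last quarter of the indices. Let $\beta$ be the largest power of two not exceeding $b$. The matrix $A_0=\frac13B\otimes\Id_\beta$ has bandwidth $\beta$ and size $\nu=8m\beta\le k$. By Lemma~\ref{lem:comb}, the block of its projector between the first and last quarter has $\epsilon$-rank at least $m\beta/2\gtrsim k$.

For (a), take $A=\diag(\Id_{\nu/2},A_0,\dots,A_0,\Id_{\nu/2})$. The copies of $A_0$ are centred at the multiples of $\nu$. So every block of $\PW$ on the $\log_2(n/\nu)$ levels $\ell\ge\nu$ contains such a block or its transpose. For (b), take $A=\diag(A_0,\dots,A_0)$. Then these $n/\nu$ blocks of size $\nu/4$ belong to $\PH$.

For (c), let $M$ be the largest power of two not exceeding $\min\{g^{-1/32},\epsilon^{-1/4},n/k\}$. Put $p_a=2m(a-1)+1$ for odd $a$, and $p_a=2m(a-1)+2$ for even $a$. Place vertex $j$ of the spine at position $2j-1$, and vertex $i$ of tooth $a$ at position $4m(a-1)+2i$. Now $B$ is pentadiagonal. Every dyadic interval of length at least $8m$ contains an odd and an even tooth, with their attachment points.

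Let $\beta$ be the largest power of two not exceeding $b/2$, and let $A$ be the direct sum of $n/(4mM\beta)$ copies of $\frac13B\otimes\Id_\beta$. Consider a level with $8m\beta\le\ell\le mM\beta$. Each copy comprises at least four dyadic intervals of length $\ell$. Any two of them with exactly one interval in between form a block of $\PH$, of $\epsilon$-rank at least $m\beta/2$. There are at least $n/(2\ell)$ such blocks. Each of these $\log_2M-2$ levels thus contributes $\gtrsim nk$.
\end{proof}

\section{A lower bound for arbitrary partitions}
\label{sec:all}

To defeat all partitions, we need a projector in which submatrices with arbitrary index sets have large rank. We first isolate a sufficient property and then construct a banded matrix that has it.

\subsection{From ranks to memory}

For sets of integers, $I<J$ means that every element of $I$ is smaller than every element of $J$. We say that $I\times J$ \emph{contains an $(s,\mu)$-chain} if there are sets $I_1<J_1<\dots<I_s<J_s$, each with $3\mu$ elements, such that $I_j\subset I$ and $J_j\subset J$. The next lemma adapts the weighting argument for covering a triangular matrix by rectangles; see~\cite{JS} for such covering bounds.

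\begin{lemma}\label{lem:count}
Let $X$ be an $M\times M$ matrix whose entries all exceed $\epsilon$, and let $\kappa\le M/2$ be a positive integer. Suppose that $\rank_\epsilon X(I,J)\ge s\mu/2$ whenever $I\times J$ contains an $(s,\mu)$-chain with $\mu\le\kappa$. Then every partition $P$ satisfies
\[
 \mem(X,P)\ge\frac{\kappa M}{24}\log\frac M{2\kappa}.
\]
\end{lemma}

\begin{proof}
Give the position $(x,y)$ the weight $1/(y-x)$ if $y-x\ge\kappa$, and the weight zero otherwise. The total weight is $\sum_{d=\kappa}^{M-1}(M-d)/d\ge\frac M2\log\frac M{2\kappa}$. Consider a block $I\times J$, and let $r\ge1$ be its $\epsilon$-rank. It suffices to show that its weight is at most $12(r/\kappa)(|I|+|J|)$.

Suppose that $2r<\kappa$. Then the block contains no $(1,\mu)$-chain with $\mu=2r+1$. So if $(x,y)\in I\times J$ and $x<y$, then $x$ is among the $3\mu$ smallest elements of $I$ or $y$ is among the $3\mu$ largest elements of $J$. There are at most $9r(|I|+|J|)$ such positions, each of weight at most $1/\kappa$.

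Suppose that $2r\ge\kappa$. Cut $[M]$ from left to right into intervals $K_1,K_2,\dots$. An odd-numbered interval ends as soon as it has $3\kappa$ elements of $I$, and an even-numbered one as soon as it has $3\kappa$ elements of $J$. The last interval may be incomplete. The first $2s$ complete intervals yield an $(s,\kappa)$-chain, so there are at most $4r/\kappa+1$ cuts.

Each $K_j\times K_j$ contains at most $3\kappa(|I\cap K_j|+|J\cap K_j|)$ positions of the block. Together these weigh at most $3(|I|+|J|)$. Every other position of nonzero weight straddles a cut. If $x$ is the $i$th element of $I$ to the left of a cut and $y$ is the $j$th element of $J$ to its right, then $y-x\ge i+j-1$. Summing over each value of $i+j$ shows that one cut carries weight at most $|I|+|J|$. The claim follows from $4+4r/\kappa\le12r/\kappa$.
\end{proof}

\subsection{Construction of a random banded matrix}

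Let $\Lambda=\min\{L,\Gamma\}$. In addition to~\eqref{eq:standing}, we assume
\begin{equation}\label{eq:extra}
 2\le b\le e^{\Lambda/2400},\qquad n\ge(b\Lambda^2)^4 .
\end{equation}
We discard the parameters of Section~\ref{sec:comb} and set
\begin{gather*}
 \theta=e^{-\Lambda/400},\qquad\delta=\theta^{100},\qquad h=400\pi^2/\Lambda,\qquad m=\lfloor(\Lambda/(400\pi))^2\rfloor,\\
 \beta=\lfloor b/2\rfloor,\qquad\kappa=m\beta,\qquad N=\lfloor\min\{1/\theta,\,n/b\}\rfloor .
\end{gather*}
Then $\max\{g,\epsilon\}=\delta^4$, $8\beta\le1/\theta$, and $\kappa^3\le N\le1/\theta$. The numbers $x_j=e^{-jh}$, $j\in[m]$, lie in $[\theta,1]$. Define the $\kappa\times\kappa$ matrix
\[
 C=\Big[\frac{x_ix_j}{x_i+x_j}\Big]_{i,j\in[m]}\otimes\Id_\beta .
\]
By Cauchy's determinant formula and~\eqref{eq:product},
\begin{equation}\label{eq:minor}
 \text{every principal minor of $C$ of order $\mu$ is at least }\big(\tfrac12\theta e^{-\pi^2/(2h)}\big)^\mu\ge\theta^{2\mu}.
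\end{equation}

Let $\xi_1,\dots,\xi_N$ run periodically through $-\delta x_1,\dots,-\delta x_m,\delta x_1,\dots,\delta x_m$. Let $\Omega_1,\dots,\Omega_N$ be random symmetric $\beta\times\beta$ matrices, such that all entries of the matrices $\Omega_a-\Id$ on and above the diagonal are independent and uniform in $[-\frac1{2\beta},\frac1{2\beta}]$. In particular, $\|\Omega_a-\Id\|\le\frac12$. Let $W$ be the $N\times N$ matrix $\operatorname{tridiag}(-1,2,-1)$ with its last diagonal entry changed to $1$. Then
\[
 W^{-1}=[\min\{a,a'\}]_{a,a'\in[N]},\qquad\|W\|\le4,\qquad\|W^{-1}\|\le N^2 .
\]
With $\mathbf W=W\otimes\Id_\beta$, we define
\[
 B=\begin{bmatrix}\mathbf W&V\\V&\diag(\xi_a\Id_\beta)\end{bmatrix},\qquad V=\diag\big((\delta|\xi_a|\Omega_a)^{1/2}\big).
\]
Interleaving the two halves in groups of $\beta$ indices gives $B$ the bandwidth $2\beta\le b$. For $\beta=1$, it is a comb whose teeth are single vertices.

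Where it is defined, the leading block of $(B-z)^{-1}$ is
\[
 G(z)=(\mathbf W-E(z))^{-1},\qquad E=\diag(E_a),\quad E_a(z)=z\,\Id_\beta+\frac{\delta|\xi_a|}{\xi_a-z}\,\Omega_a .
\]
For $|z|\le\delta\theta/2$ we have $\|E(z)\|\le4\delta<N^{-2}$, so $B-z$ is invertible. Since $\|B\|\le5$, the eigenvalues of $B/5$ lie in $[-1,-g]\cup[g,1]$.

The matrix $\mathbf W$ is positive definite, so all eigenvalues of $B$ are at least $-\delta-\|V\|>-3\delta$. The leading block of $\Pi_{<0}(B)$ is therefore
\[
 \Pi_0=-\frac1{2\pi\ii}\oint G(z)\,dz,
\]
where the contour is the circle $|z+2\delta|=2\delta$. On this circle $|\xi_a-z|\ge|\xi_a|$, and hence $\|E(z)\|\le6\delta$.

\subsection{Ranks of submatrices}

The indices of $\Pi_0$ are pairs $(a,c)\in[N]\times[\beta]$. A \emph{class} consists of the pairs with a fixed $c$ and with $a$ in a fixed residue class modulo $4m$, ordered by $a$. There are $4\kappa$ classes, each with at least $N/(8m)$ elements.

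\begin{lemma}\label{lem:random}
With positive probability, $X=\Pi_0(K,K)$ satisfies the assumptions of Lemma~\ref{lem:count} for every class $K$.
\end{lemma}

\begin{proof}
We have $|K|\ge2\kappa$ because $N\ge\kappa^3$. The Neumann series for $G$ gives
\[
 \Pi_0=\mathbf W^{-1}\diag\big(1_{\xi_a<0}\,\delta|\xi_a|\Omega_a\big)\mathbf W^{-1}+\cO(\delta^3N^6).
\]
Every entry of $X$ is thus at least $\delta^2\theta/2-\cO(\delta^2\theta^{94})>\epsilon$. For the condition on chains, we take second differences of the rows and columns and bound the resulting determinant from below.

\emph{Step 1: second differences.}
Fix a class, with second index $c$, and an $(s,\mu)$-chain in it with $\mu\le\kappa$. Put $r=s\mu$, and split each set of the chain into $\mu$ consecutive triples. A triple $a_1<a_2<a_3$ defines a piecewise linear hat vector in $\mathbb R^N$, equal to one at $a_2$ and to zero outside $(a_1,a_3)$. Let $\phi_1,\dots,\phi_r$ be the hats from the row sets and $\psi_1,\dots,\psi_r$ those from the column sets, in increasing order. The $2r$ intervals $[a_1,a_3]$ are disjoint. Multiplying a hat by $W$ gives a vector of norm at most $3$ that is supported on its triple.

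Let $\Phi$ and $\Psi$ have the columns $\phi_i\otimes e_c$ and $\psi_j\otimes e_c$. Then $\|\Phi\|,\|\Psi\|\le\sqrt N$ and $\|\mathbf W\Phi\|,\|\mathbf W\Psi\|\le3$. By disjointness, $\Phi^T\mathbf W\Psi=\Phi^TE\Psi=0$. We combine this with the identity $\mathbf WG\mathbf W=\mathbf W+E+EGE$ and the bound $\|G-\mathbf W^{-1}\|\lesssim\delta N^4$ to get
\begin{equation}\label{eq:Y}
 (\mathbf W\Phi)^T\,\Pi_0\,(\mathbf W\Psi)=\delta^3\big(Y+\cO(\theta^{95})\big),\qquad
 Y=-\frac{\delta^{-3}}{2\pi\ii}\oint\Phi^TE\,\mathbf W^{-1}E\Psi\,dz .
\end{equation}
Moreover, $\|Y\|\le72N^3\le\theta^{-4}$.

\emph{Step 2: a large coefficient of $\det Y$.}
Put $\omega_a=\Omega_ae_c$. The components of these vectors are independent and uniform in intervals of length $1/\beta$. To each hat we assign the group of variables $\omega_a$ with $a$ in its support. The entry $Y_{ij}$ depends only on the groups of $\phi_i$ and $\psi_j$, and it is affine in each of the two. Hence $\det Y$ is affine in each of the $2r$ groups. Its part of degree $2r$ is the multilinear form $\det Y'$, where $Y'$ is the quadratic part of $Y$. Evaluating the residues, we find
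\[
 Y'_{ij}=\sum_{a,a':\ \xi_a\xi_{a'}<0}\phi_i(a)\,\psi_j(a')\,\min\{a,a'\}\,\frac{|\xi_a\xi_{a'}|}{\delta(|\xi_a|+|\xi_{a'}|)}\;\omega_a^T\omega_{a'} .
\]

We now evaluate the polynomial $\det Y'$ at a convenient point. Choose $\mu$ distinct labels $(l,d)\in[m]\times[\beta]$, and assign them in the same order to the $\mu$ hats of every set of the chain. The support of a hat contains more than two periods of the sequence $\xi_a$. For a row hat $\phi$ with label $(l,d)$, we can thus pick $a$ and $a+2m$ in its support with $\xi_a=-\delta x_l$. For a column hat $\psi$ with label $(l,d)$, we pick $a'$ in its support with $\xi_{a'}=\delta x_l$. Set
\[
 \omega_a=-\frac{e_d}{2m\,\phi(a)},\qquad\omega_{a+2m}=\frac{e_d}{2m\,\phi(a+2m)},\qquad\omega_{a'}=\frac{e_d}{\psi(a')},
\]
and set all other variables to zero. Nonzero values of hats are at least $1/N$, so each group has $\ell_1$ norm at most $N$.

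At this point, $Y'_{ij}$ is the entry of $C$ for the two labels, multiplied by
\[
 \frac{\min\{a+2m,a'\}-\min\{a,a'\}}{2m}.
\]
This factor is one if $\phi_i$ lies to the left of $\psi_j$, and zero otherwise. So $Y'$ is block upper triangular, and its $s$ diagonal blocks are principal submatrices of $C$. By~\eqref{eq:minor}, $\det Y'\ge\theta^{2r}$. Consequently, $\det Y$ has a monomial $\zeta_1\cdots\zeta_{2r}$, with one scalar variable from each group, whose coefficient has modulus at least $\theta^{2r}N^{-2r}\ge\theta^{4r}$.

\emph{Step 3: all chains at once.}
We use negative fractional moments, as in the theory of random operators~\cite{AM}. If $\zeta$ is uniform in an interval of length $1/\beta$, then $\mathbb E|u\zeta+v|^{-1/2}\le(8\beta/|u|)^{1/2}$ for all real $u\ne0$ and $v$. Apply this to $\det Y$ as a function of $\zeta_1$, then to $\partial_{\zeta_1}\det Y$ as a function of $\zeta_2$, and so on. The last derivative is the coefficient from Step~2, whence
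\[
 \mathbb E\,|\det Y|^{-1/2}\le(8\beta)^r\theta^{-2r}\le\theta^{-3r}.
\]
By Markov's inequality, $|\det Y|<\theta^{22r}$ has probability at most $\theta^{8r}$. The random matrix $Y$ is specified by $c$ and the $2r$ triples, for which there are at most $\beta N^{6r}\le\theta^{-7r}$ choices. Since $\sum_{r\ge1}\theta^r<1$, with positive probability $|\det Y|\ge\theta^{22r}$ holds for all chains in all classes.

In that event, at least $r/2$ singular values of each $Y$ are at least $\theta^{48}$. Otherwise, $\|Y\|\le\theta^{-4}$ would give $|\det Y|<\theta^{-2r}\theta^{24r}$. If $I\times J$ contains the chain, then the left-hand side of~\eqref{eq:Y} is $X(I,J)$ multiplied on each side by a matrix of norm at most $3$. So $X(I,J)$ has at least $r/2$ singular values that are at least $\delta^3\theta^{48}/18>\delta^4\ge\epsilon$.
\end{proof}

\subsection{Memory requirements}

\begin{theorem}\label{thm:all}
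Assume~\eqref{eq:standing} and~\eqref{eq:extra}, where $\Lambda=\min\{L,\Gamma\}$. There is $A\in\cA(n,b,g)$ such that every partition $P$ satisfies
\[
 \mem(\Pi,P)\gtrsim n\,b\Lambda^2\min\{\log n,\Lambda\}.
\]
\end{theorem}

\begin{proof}
Fix a realization of $B$ provided by Lemma~\ref{lem:random}, in its banded ordering. Let $A$ be the direct sum of $\lfloor n/(2\beta N)\rfloor\ge1$ copies of $B/5$ and an identity matrix. The classes of all copies are disjoint and contain at least $n/4$ indices. Each class $K$ has $|K|/(2\kappa)\ge N/(16\kappa^2)\ge N^{1/3}/16$. Lemma~\ref{lem:count} and~\eqref{eq:super} now give $\mem(\Pi,P)\gtrsim n\kappa\log N$. Finally, $\kappa\gtrsim b\Lambda^2$, and $\log N\gtrsim\min\{\log n,\Lambda\}$ because $n/b\ge n^{3/4}$.
\end{proof}

If $L$ and $\Gamma$ are comparable, then $b\Lambda^2$ is comparable to $k$, and Theorem~\ref{thm:all} matches Theorem~\ref{thm:upper}. In the following special case, the results also hold for the Frobenius norm, in which the memory bound of~\cite{KS} is stated.

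\begin{corollary}\label{cor}
Fix $b\ge1$ and $\alpha,\alpha'>0$. Let $g=n^{-\alpha}$ and $\epsilon=n^{-\alpha'}$, where $n\to\infty$ through powers of two. With constants depending on $b,\alpha,\alpha'$, the worst-case memory over $\cA(n,b,g)$ for approximating $\Pi$ within $\epsilon$ is
\begin{enumerate}
\item[(a)] $\Theta(n\log^3n)$ for $\PW$;
\item[(b)] $\Theta(n\log^2n)$ for $\PH$, if $b=1$;
\item[(c)] $\Theta(n\log^3n)$ for the best partition of each projector, if $b\ge2$.
\end{enumerate}
The error may be measured blockwise, in the spectral norm, or in the Frobenius norm.
\end{corollary}

\begin{proof}
For large $n$, assumption~\eqref{eq:standing} holds, and so does~\eqref{eq:extra} if $b\ge2$. The blockwise statements follow from Theorems~\ref{thm:upper}, \ref{thm:tri}, \ref{thm:lower}, and~\ref{thm:all}. A global error of at most $\epsilon$ implies a blockwise error of at most $\epsilon$. Conversely, truncation at the tolerance $\epsilon/n$ leaves an error of at most $\epsilon$ in the Frobenius norm.
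\end{proof}

\begin{remark}
The lower bounds do not apply to formats with nested bases, overlapping blocks, or structured factors. In fact, every off-diagonal block row of the matrix $R$ from Lemma~\ref{lem:known} has rank at most $2r$. So $R$ can be stored in the hierarchically semiseparable (HSS) format with $\cO(nk)$ memory~\cite{XCGL}. In the setting of Corollary~\ref{cor}(c), nested bases therefore save a factor of order at least $\log n$ over every partition with independently stored blocks.
\end{remark}

\section{Conclusion}

We have determined the worst-case memory of the HODLR and the standard $\cH$-matrix format for spectral projectors of banded matrices. When the gap and the tolerance are negative powers of $n$, standard admissibility improves the bound of Kressner and \v{S}u\v{s}njara by a factor $\log n$ for tridiagonal matrices. In the same regime, no partition or reordering improves it for any fixed bandwidth $b\ge2$.

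These statements are asymptotic and their constants are far from optimal. They do not contradict the advantage of HODLR observed in~\cite{KS} at moderate sizes. We have not determined the worst-case memory of the best adaptive partition for $b=1$, nor for $b\ge2$ when $\log(1/g)$ and $\log(1/\epsilon)$ are of different orders.

\end{document}
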